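\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Tca}{\mathcal T}
\newcommand{\Kca}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}

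\title[A two-sided inequality for $U$-statistics]{A two-sided exponential inequality for $U$-statistics of order two of i.i.d. data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the tail of a $U$-statistic of order two of i.i.d. data, up to universal constants in the threshold and in the exponent. The result holds for every centered square integrable real kernel, every sample size and every threshold above the standard deviation. The exponent is the value of a variational problem over densities of two variables, with constraints on their conditional densities and on their mutual information. The upper bound holds for the running maximum and needs only integrability of the kernel. For degenerate kernels, we deduce a two-sided estimate of the moments of order $p\geq2$ with universal constants, a contraction principle for weighted $U$-statistics and, when the kernel is bounded, a refinement of the Gin\'e--Lata{\l}a--Zinn inequality.
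\end{abstract}

\maketitle

\section{Two-sided inequalities for $U$-statistics}

\subsection{Goal of the paper}

Consider i.i.d. random variables $(X_i)_{i\geq0}$ with law $\mu$ on a measurable space $(S,\mathcal S)$, and a kernel $h\colon S^2\to\R$ which is integrable with respect to $\mu^2=\mu\otimes\mu$. No symmetry is assumed. The associated $U$-statistic is
\begin{equation}
U_n=U_n(h):=\sum_{1\leq i<j\leq n}h(X_i,X_j).
\end{equation}
We look for a deterministic functional of $h$ which bounds
\begin{equation}\label{eq:goal}
\PP\ens{\max_{n\leq N}\abs{U_n}>z}
\end{equation}
from above \emph{and from below}, with constants that do not depend on $h$, $\mu$, $N$ or $z$.

For sums of independent random variables, this was achieved by Lata{\l}a \cite{Lat97} for moments and by Hitczenko and Montgomery-Smith \cite{HMS} for tails. For $U$-statistics, many upper bounds are available. Bounded kernels are treated in \cite{AG,GLZ,HRB,Ada}. Giraudo \cite{Gir19} bounded \eqref{eq:goal}, for degenerate kernels of any order, by an exponential term plus an integral of the tail of the kernel, and obtained vector-valued inequalities in \cite{Gir24a,Gir24b}. These bounds cannot be reversed for each kernel with universal constants.

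Two-sided moment estimates for general kernels are given in \cite{KN,GLZ}, but their constants grow with the order of the moment, so they do not determine the exponential decay. Constants independent of this order are known for quadratic forms in random variables with log-concave tails \cite{Lat99}, log-convex tails \cite{KL} or regularly growing moments \cite{Mel}. The large deviation principle of \cite{EL} concerns a fixed light-tailed kernel, thresholds of order $N^2$ and $N\to\infty$. To our knowledge, no two-sided estimate with universal constants was known for general kernels. We give one for $U$-statistics of order two.

\subsection{Statement for degenerate $U$-statistics}

The kernel $h$ is called degenerate if
\begin{equation}\label{eq:deg}
\int h(x,y)\dd\mu(y)=\int h(y,x)\dd\mu(y)=0\quad\text{for $\mu$-almost every }x.
\end{equation}
By a \emph{density} on $S^k$ we mean an everywhere positive measurable function whose integral with respect to $\mu^k$ is one. For densities $f$ and $g$, put
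\[
H(f):=\int f\ln f,\qquad H(f\mid g):=\int f\ln(f/g).
\]
A density $\pi$ on $S^2$ has marginals $f(x)=\int\pi(x,y)\dd\mu(y)$ and $g(y)=\int\pi(x,y)\dd\mu(x)$. Its conditional densities and its mutual information are
\[
\pi_x:=\frac{\pi(x,\cdot)}{f(x)},\qquad \pi^y:=\frac{\pi(\cdot,y)}{g(y)},\qquad I(\pi):=H(\pi\mid f\otimes g).
\]
We write $\scal{h,\pi}:=\int h\pi\dd\mu^2$.

\begin{Definition}
Let $N\geq1$ and $t\geq1$. We denote by $\Tca_N(t)$ the set of densities $f$ on $S$ such that $f\leq e^t$ and $NH(f)\leq t$. We denote by $\Kca_N(t)$ the set of bounded densities $\pi$ on $S^2$ such that
\begin{equation}\label{eq:K}
\pi_x,\pi^y\in\Tca_N(t)\text{ for all }x,y\in S,\qquad N^2I(\pi)\leq t.
\end{equation}
With the convention $\inf\emptyset=+\infty$, we set
\begin{equation}
B_N(t)=B_N(h,t):=N^2\sup_{\pi\in\Kca_N(t)}\abs{\scal{h,\pi}},\qquad
R_N(z):=\inf\ens{t\geq1: B_N(t)\geq z}.
\end{equation}
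\end{Definition}

The size of an integrable random variable $Z$ at probability level $e^{-t}$ will be measured by
\begin{equation}\label{eq:ES}
\norm{Z}_{(t)}:=\sup\ens{\E[G\abs Z]:0\leq G\leq e^t,\ \E G\leq1}
=\inf_{\lambda\geq0}\pr{\lambda+e^t\,\E\pr{\abs Z-\lambda}_+}.
\end{equation}
This is the average of the upper quantiles of $\abs Z$ of order at most $e^{-t}$.

\begin{Theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for each integrable kernel satisfying \eqref{eq:deg} and each $N\geq2$.
\begin{enumerate}
\item For all $t\geq1$,
\begin{equation}\label{eq:main1}
C^{-1}\norm{U_N}_{(t)}\leq B_N(t)\leq C\norm{U_N}_{(140t)}.
\end{equation}
\item For all $z>0$,
\begin{equation}\label{eq:main2}
\PP\ens{\max_{n\leq N}\abs{U_n}>z}\leq\exp\pr{1-R_N(z/C)}.
\end{equation}
\item If $h$ is square integrable, then for all $z>\norm{U_N}_2$,
\begin{equation}\label{eq:main3}
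\PP\ens{\abs{U_N}>z}\geq\exp\pr{-280\,R_N(Cz)}.
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}
One should think of $\pi$ as the density of a pair of observations during an event of probability $e^{-t}$. The entropy of an observation is paid $N$ times and the dependence within a pair is paid $N^2$ times. These are the weights of the Bethe approximation in statistical physics \cite{YFW}. Sanov's theorem and \cite{EL} involve only product densities. The bound $e^t$ on the conditional densities acts as a truncation, which is why \eqref{eq:main2} has no additional term for heavy tails.
\end{Remark}

\begin{Remark}
The quantities $\norm{Z}_{(t)}$ encode the increasing convex order, on which the proof in \cite{Gir19} is based. Inequality \eqref{eq:main1} also tells exactly when a bound uniform in $N$, of the kind sought there, is available. Let $h$ be degenerate and $\gamma>0$. There exist $a,c>0$ such that $\PP\{\max_{n\leq N}\abs{U_n}>Nz\}\leq a\exp(-cz^\gamma)$ for all $N\geq2$ and $z>0$ if and only if $B_N(t)/(Nt^{1/\gamma})$ is bounded over $N\geq2$ and $t\geq1$.
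\end{Remark}

\begin{Remark}
The numerical constants have not been optimized. Since the exponent is found only up to a constant factor, \eqref{eq:main2} and \eqref{eq:main3} do not identify the power of a polynomially decaying tail. In that regime Theorem~\ref{thm:moments} is more informative. We do not obtain an analogue of these results for kernels of three or more variables.
\end{Remark}

\subsection{Statement for general $U$-statistics}

Degeneracy can be dropped without any change in the definitions of $B_N$ and $R_N$.

\begin{Corollary}\label{cor:general}
Theorem~\ref{thm:main} remains true for each integrable kernel with $\E h(X_1,X_2)=0$, with another universal constant $C$ and with $140$ and $280$ replaced by $700$ and $1400$.
\end{Corollary}

\subsection{Application to moment inequalities}

From now on, $C$ is a universal constant which may change from line to line, and $a\asymp b$ means $a/C\leq b\leq Ca$.

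\begin{Theorem}\label{thm:moments}
Let $p\geq2$ and let $h\in\mathbb L^p(\mu^2)$ satisfy \eqref{eq:deg}. For all $N\geq2$,
\begin{equation}\label{eq:moments}
\Big\lVert\max_{n\leq N}\abs{U_n}\Big\rVert_p\asymp\norm{U_N}_p\asymp
B_N(p)+N^{1/p}\Big\lVert\sum_{j=1}^Nh(X_0,X_j)\Big\rVert_p+N^{1/p}\Big\lVert\sum_{i=1}^Nh(X_i,X_0)\Big\rVert_p.
\end{equation}
\end{Theorem}

\begin{Remark}
Given $X_0$, the last two sums have centered i.i.d. terms. By symmetrization and Corollary~2 in \cite{Lat97},
\[
\Big\lVert\sum_{j=1}^Nh(X_0,X_j)\Big\rVert_p\asymp
\Big\lVert\sup_{\max(2,p/N)\leq q\leq p}\frac pq\Big(\frac Np\Big)^{1/q}\norm{h(X_0,\cdot)}_{\mathbb L^q(\mu)}\Big\rVert_p.
\]
Thus the right hand side of \eqref{eq:moments} can be expressed through integrals over $S$ and $S^2$ only.
\end{Remark}

The upper bounds allow weights. As a result, the complete $U$-statistic dominates all its weighted or incomplete versions, with a constant independent of $p$.

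\begin{Corollary}\label{cor:contraction}
Under the assumptions of Theorem~\ref{thm:moments}, for all real numbers $a_{ij}$,
\begin{equation}
\Big\lVert\sum_{1\leq i\neq j\leq N}a_{ij}h(X_i,X_j)\Big\rVert_p\leq C\max_{i\neq j}\abs{a_{ij}}\,\norm{U_N}_p.
\end{equation}
\end{Corollary}

\subsection{Application to bounded kernels}

Let $\norm h_{\mathrm{op}}$ be the norm of the operator on $\mathbb L^2(\mu)$ with kernel $h$, and let $b:=\sup_x\max(\norm{h(x,\cdot)}_2,\norm{h(\cdot,x)}_2)$. For a bounded degenerate kernel, Gin\'e, Lata{\l}a and Zinn \cite{GLZ} proved that $\abs{U_N}$ exceeds
\begin{equation}\label{eq:GLZ}
C\pr{Nt^{1/2}\norm h_2+Nt\norm h_{\mathrm{op}}+N^{1/2}t^{3/2}b+t^2\norm h_\infty}
\end{equation}
with probability at most $e^{-t}$, for $t\geq1$. The contribution of product densities to $B_N(t)$ is
\[
P_N(t):=N^2\sup_{f,g\in\Tca_N(t)}\abs{\scal{h,f\otimes g}}.
\]
Once it is isolated, the last two terms of \eqref{eq:GLZ} improve by a factor $t^{1/2}$.

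\begin{Corollary}\label{cor:bounded}
Let $h$ be bounded and satisfy \eqref{eq:deg}. For $N\geq2$ and $t\geq1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:bounded}
\max_{n\leq N}\abs{U_n}\leq C\pr{P_N(t)+Nt^{1/2}\norm h_2+N^{1/2}t\,b+t^{3/2}\norm h_\infty}.
\end{equation}
Moreover, $P_N(t)\leq C(Nt\norm h_{\mathrm{op}}+N^{1/2}t^{3/2}b+t^2\norm h_\infty)$.
\end{Corollary}

In the following example, the moments are governed by a density $\pi$ which changes the marginals and creates dependence at the same time.

\begin{Proposition}\label{prop:example}
For $2\leq p\leq N$, there exist a finite probability space and a symmetric degenerate kernel with values in $\{-1,0,1\}$ such that
\[
N\norm h_2=1,\qquad P_N(p)\leq1,\qquad \norm{U_N}_p\asymp\frac{p^{3/2}}{\ln p}.
\]
\end{Proposition}

For this kernel and $t=p$, the bound \eqref{eq:GLZ} is at least of order $p^2$, while the Gaussian term and the product densities account only for $p^{1/2}$.

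\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The argument has three parts.
\begin{enumerate}
\item For the upper bound, we change the law of the sample by a density bounded by $e^t$ and condition on a random part of the sample. The other observations become almost pairwise independent, and an average of their pair densities belongs to $\Kca_N(t)$. This conditioning is the pinning, or correlation rounding, of \cite{Mon,RT}; see \cite{JKR} for its use in mean-field approximation.
\item For product densities, the lower bound follows by stopping a likelihood ratio.
\item For a general $\pi$, we draw one half of the sample from $\pi_x$, and then tilt the other half towards the conditional law of $x$ given the first. The idea comes from entropy proofs of Sidorenko's inequality \cite{Sze}. That construction controls only the entropy of the new law. We use three stopping times and a reweighting to obtain a bounded density.
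\end{enumerate}

\subsubsection{Elementary inequalities}

By \eqref{eq:ES}, $\norm\cdot_{(t)}$ is a norm, it increases with $t$, and conditional expectations are contractions for it. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm Z_{(t)}\leq e^{t/p}\norm Z_p.
\end{equation}
If $(Z_k)_{k\leq N}$ is a non-negative submartingale, then
\begin{equation}\label{eq:doob}
\PP\ens{\max_{k\leq N}Z_k>\norm{Z_N}_{(t)}}\leq e^{-t}.
\end{equation}
Indeed, if $E=\{\max_kZ_k>\lambda\}$ has probability larger than $e^{-t}$, then Doob's inequality and the choice $G=\mathbf 1_E/\PP(E)$ show that $\lambda\leq\norm{Z_N}_{(t)}$.

Call a density $F$ on $S^M$ \emph{$t$-flat} if $\sup F\leq e^t\inf F$. If $W$ is a centered function of $X_1,\dots,X_M$ and $t\geq1$, then
\begin{equation}\label{eq:flat}
\norm W_{(t)}\leq8\sup\ens{\abs{\E[FW]}:F\text{ is $t$-flat}}.
\end{equation}
To see this, take a function $G$ of $X_1,\dots,X_M$ as in \eqref{eq:ES} and let $G_\pm=G\mathbf 1\{\pm W>0\}$. The densities $F_\pm=1+(G_\pm-\E G_\pm)/4$ take values in $[3/4,1+e^t/4]$, hence are $t$-flat, and $\E[G\abs W]=4\E[F_+W]-4\E[F_-W]$.

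For $u,v>0$, let $\ell(u,v)=u\ln(u/v)-u+v$ and $\ell(u)=\ell(u,1)$. The function $\ell$ is non-negative and jointly convex, and $H(f\mid g)=\int\ell(f,g)$. Taylor's formula and $\ln u\leq u-1$ give
\begin{equation}\label{eq:ell}
(u-v)^2\leq2\max(u,v)\ell(u,v),\qquad\ell(u)\leq(u-1)^2,\qquad\ell(1,v)\leq2\ell(v)\ \text{ if }v\geq\tfrac12.
\end{equation}
By convexity, $\Tca_N(t)$ is stable under mixtures. In particular, it contains the marginals of each element of $\Kca_N(t)$. Conversely, $f\otimes g\in\Kca_N(t)$ whenever $f,g\in\Tca_N(t)$.

We use two standard properties of relative entropy. First, if a density $F$ on $S^M$ has one-dimensional marginals $f_i$, then $\sum_iH(f_i)\leq H(F)$. Second, for probability measures $Q$, $P$ and a bounded function $v$,
\begin{equation}\label{eq:DV}
\int v\dd Q\leq H(Q\mid P)+\ln\int e^v\dd P.
\end{equation}
Taking $v=\lambda\mathbf 1_E$, we get
\begin{equation}\label{eq:event}
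P(E)\leq e^{-\lambda}\quad\Longrightarrow\quad Q(E)\leq\frac{H(Q\mid P)+1}\lambda.
\end{equation}

\subsubsection{The upper bound}

\begin{Proposition}\label{prop:upper}
Let $h$ satisfy \eqref{eq:deg}, let $M=2N$, and let $W=\sum_{1\leq i\neq j\leq M}a_{ij}h(X_i,X_j)$ with $a_{ij}\in[0,1]$. Then $\norm W_{(t)}\leq CB_N(t)$ for all $t\geq1$.
\end{Proposition}

\begin{proof}
Let $F$ be a $t$-flat density on $S^M$ and let $\QQ=F\mu^M$. By \eqref{eq:flat}, it suffices to bound $\abs{\E_\QQ W}$. Each conditional density under $\QQ$ is a ratio of two marginals of $F$. It is therefore bounded by $e^t$, and its entropy is at most $t$.

\emph{Choice of the conditioning.} For $A\subset\{1,\dots,M\}$, let $\phi(A)$ be the entropy $H$ of the density of $X_A=(X_i)_{i\in A}$ under $\QQ$. For distinct $i,j\notin A$, let $\pi_{ij}$ be the conditional density of $(X_i,X_j)$ given $X_A$. Then
\[
\E_\QQ I(\pi_{ij})=\phi(A\cup\{i,j\})-\phi(A\cup\{i\})-\phi(A\cup\{j\})+\phi(A).
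\]
Let $\phi_k$ be the average of $\phi$ over the sets of cardinality $k$, and let $d_k=\phi_{k+1}-\phi_k$. The difference $d_{k+1}-d_k$ is the average of $\E_\QQ I(\pi_{ij})$ over such sets $A$ and over distinct $i,j\notin A$. Hence $(d_k)_{0\leq k<M}$ is non-negative and non-decreasing. Its sum is $H(F)\leq t$, so $d_N\leq t/N$. Consequently, $d_{k+1}-d_k\leq t/N^2$ for some $k\in\{0,\dots,N-1\}$.

Take $A$ uniformly among the sets of this cardinality, independently of the sample, and put
\[
\Gamma:=1+\frac1t\sum_{\substack{i,j\notin A\\ i\neq j}}I(\pi_{ij}),\qquad
T:=\sum_{\substack{i,j\notin A\\ i\neq j}}a_{ij}\scal{h,\pi_{ij}}.
\]
The probability that two distinct indices both lie outside $A$ does not depend on the indices and is at least $1/4$. Thus
\begin{equation}\label{eq:pinning}
\E_A\E_\QQ\Gamma\leq5,\qquad\abs{\E_\QQ W}\leq4\,\E_A\E_\QQ\abs T.
\end{equation}

\emph{Construction of an element of $\Kca_N(t)$.} Fix $A$ and the value of $X_A$. Let $f_i$ be the conditional density of $X_i$ if $i\notin A$, and let $f_i=1$ if $i\in A$. Superadditivity of entropy gives, for $i\notin A$ and $x\in S$,
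\begin{equation}\label{eq:rows}
\sum_{j=1}^MH(f_j)\leq t,\qquad\sum_{j\notin A\cup\{i\}}H\big((\pi_{ij})_x\big)\leq t.
\end{equation}
Set $w_{ij}=a_{ij}/\Gamma$ for distinct $i,j\notin A$. For the other pairs, set $w_{ij}=0$ and $\pi_{ij}=f_i\otimes f_j$. Define
\[
\pi:=\frac1{M^2}\sum_{i,j=1}^M\big(w_{ij}\pi_{ij}+(1-w_{ij})f_i\otimes f_j\big),\qquad f:=\frac1M\sum_{i=1}^Mf_i.
\]
Both marginals of $\pi$ equal $f$, and
\[
\pi_x=\sum_{i=1}^M\frac{f_i(x)}{Mf(x)}\cdot\frac1M\sum_{j=1}^M\big(w_{ij}(\pi_{ij})_x+(1-w_{ij})f_j\big).
\]
By \eqref{eq:rows} and convexity, $\pi_x\leq e^t$ and $H(\pi_x)\leq2t/M=t/N$. The same argument applies to $\pi^y$. Since $f\otimes f$ is the average of the $f_i\otimes f_j$, joint convexity yields
\[
I(\pi)\leq\frac1{M^2}\sum_{i,j}w_{ij}I(\pi_{ij})\leq\frac t{M^2}.
\]
Hence $\pi\in\Kca_N(t)$.

\emph{Conclusion.} We have
\[
T=\Gamma M^2\scal{h,\pi-f\otimes f}+\sum_{i,j}\Gamma w_{ij}\scal{h,f_i\otimes f_j}.
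\]
The first term is at most $8\Gamma B_N(t)$ in absolute value. For the second, let $c_i=1+NH(f_i)/t$ and $\widetilde f_i=1+(f_i-1)/c_i$. Then $\widetilde f_i\in\Tca_N(t)$ by convexity, and $\sum_ic_i\leq3N$. By degeneracy,
\[
\abs{\scal{h,f_i\otimes f_j}}=c_ic_j\big|\langle h,\widetilde f_i\otimes\widetilde f_j\rangle\big|\leq c_ic_jB_N(t)/N^2.
\]
As $\Gamma w_{ij}\leq1$, we get $\abs T\leq(8\Gamma+9)B_N(t)$, and \eqref{eq:pinning} gives $\abs{\E_\QQ W}\leq196B_N(t)$.
\end{proof}

\subsubsection{The lower bound for product densities}

Let $n\geq1$, let $(Y_j)$ be an independent copy of $(X_i)$, and put
\[
\Sigma_n(u):=\sum_{i=1}^nu(X_i),\qquad V_n=V_n(h):=\sum_{i,j=1}^nh(X_i,Y_j).
\]

\begin{Lemma}\label{lem:one}
Let $s\geq1$. To each $f\in\Tca_n(s)$ one can associate a density $F_f\leq e^{5s}$ on $S^n$ such that, for every centered integrable function $u$,
\begin{equation}\label{eq:one}
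n\abs{\int uf\dd\mu}\leq2\,\E\big[F_f\abs{\Sigma_n(u)}\big].
\end{equation}
If $h$ satisfies \eqref{eq:deg} and $f,g\in\Tca_n(s)$, then
\begin{equation}\label{eq:product}
n^2\abs{\scal{h,f\otimes g}}\leq4\norm{V_n}_{(10s)}.
\end{equation}
\end{Lemma}

\begin{proof}
Define
\[
\tau:=n\wedge\min\Big\{k:\prod_{i\leq k}f(X_i)>e^{4s}\Big\},\qquad F_f:=\prod_{i\leq\tau}f(X_i).
\]
The product is a martingale of mean one. Thus $F_f$ is a density, $F_f\leq e^{5s}$ and $\PP\{\tau<n\}\leq e^{-4s}$. By \eqref{eq:event}, the event $\{\tau<n\}$ has probability at most $1/2$ under $(f\mu)^n$. The law of $\tau$ is the same under $(f\mu)^n$ and under $F_f\mu^n$, so $\theta_f:=\E[F_f\tau]\geq n/2$.

Under $F_f\mu^n$, the density of $X_i$ given the past is $f$ on $\{i\leq\tau\}$ and $1$ otherwise. Hence $\E[F_f\Sigma_n(u)]=\theta_f\int uf\dd\mu$, which gives \eqref{eq:one}. Applying this identity in each sample, we obtain $\E[F_f(X)F_g(Y)V_n]=\theta_f\theta_g\scal{h,f\otimes g}$, which gives \eqref{eq:product}.
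\end{proof}

The formula for $F_f$ shows that it is jointly measurable when $f$ depends measurably on a parameter.

\subsubsection{The lower bound for general densities}

\begin{Proposition}\label{prop:lower}
If $h$ satisfies \eqref{eq:deg}, then $B_n(t)\leq208\norm{V_n}_{(140t)}$ for all $n\geq1$ and $t\geq1$.
\end{Proposition}

\begin{proof}
Let $\pi\in\Kca_n(t)$ have marginals $f$ and $g$. As $h$ may be replaced by $-h$, it suffices to bound $\scal{h,\pi}$ from above.

\emph{Step 1: smoothing.} Consider $\pi'=\frac14\pi+\frac34f\otimes1$, whose marginals are $f$ and $g'=(g+3)/4$. We have $\pi'_x=(\pi_x+3)/4$, and $(\pi')^y$ is a mixture of $\pi^y$ and $f$. Also $I(\pi')\leq I(\pi)/4$ by joint convexity. Hence $\pi'\in\Kca_n(t)$, and $\scal{h,\pi'}=\scal{h,\pi}/4$ by degeneracy.

The pair $(\pi_x',g')$ is the midpoint of $((1+\pi_x)/2,1)$ and $(1,(1+g)/2)$. By convexity and \eqref{eq:ell},
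\[
H(\pi'_x\mid g')\leq\tfrac14H(\pi_x)+\tfrac12H(g)\leq t/n.
\]
Moreover, $\pi'_x/g'\leq(e^t+3)/3\leq e^t$. Dropping the primes, we are reduced to proving that $n^2\scal{h,\pi}\leq52\norm{V_n}_{(140t)}$ under the additional assumptions
\begin{equation}\label{eq:extra}
\kappa(x,y):=\frac{\pi(x,y)}{f(x)g(y)}\leq e^t,\qquad nH(\pi_x\mid g)\leq t\qquad\text{for all }x,y\in S.
\end{equation}
Let
\[
\overline h(x):=\int h(x,y)g(y)\dd\mu(y),\qquad\delta(x):=\int h(x,y)\pi_x(y)\dd\mu(y)-\overline h(x),
\]
with the value $0$ on the null set where the integrals are undefined. Then
\begin{equation}\label{eq:split}
\scal{h,\pi}\leq\scal{h,f\otimes g}+\int f\delta_+\dd\mu.
\end{equation}

\emph{Step 2: the stopping times.} We work with the filtration generated by $Y_1,\dots,Y_n$. Let
\[
\tau:=n\wedge\min\Big\{k:\prod_{j\leq k}g(Y_j)>e^{12t}\Big\}.
\]
Put $\tau_x:=0$ if $\delta(x)\leq0$, and otherwise
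\[
\tau_x:=\tau\wedge\min\Big\{k:\prod_{j\leq k}\kappa(x,Y_j)>e^{12t}\Big\}.
\]
Define the random functions
\[
\rho_k(x):=f(x)\prod_{j\leq k\wedge\tau_x}\kappa(x,Y_j)\leq e^{14t},\qquad0\leq k\leq n.
\]
Since $f\kappa(\cdot,y)=\pi^y$, we have the pointwise bound
\begin{equation}\label{eq:incr}
\abs{\rho_k-\rho_{k-1}}\leq e^{12t}\abs{\pi^{Y_k}-f}.
\end{equation}
When $Y=(Y_1,\dots,Y_n)$ has law $(g\mu)^n$, the sequence $(\rho_k)$ is a martingale in $\mathbb L^2(\mu)$ starting at $f$. By \eqref{eq:ell} and $2t\leq e^t$,
\[
\int\norm{\pi^y-f}_2^2\,g(y)\dd\mu(y)\leq2e^tI(\pi)\leq e^{2t}/n^2.
\]
Under $(g\mu)^n$, the expectation of $n\norm{\rho_n-f}_2^2$ is therefore at most $e^{26t}$. The third stopping time is
\[
\sigma:=n\wedge\min\ens{k:n\norm{\rho_k-f}_2^2>e^{38t}}.
\]

Let $\sigma_x:=\sigma\wedge\tau_x$. We claim that
\begin{equation}\label{eq:survive}
(\pi_x\mu)^n\ens{\sigma_x=n}\geq1/2\qquad\text{whenever }\delta(x)>0.
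\end{equation}
By Doob's inequality, the threshold in the definition of $\tau$ is crossed with probability at most $e^{-12t}$ under $\mu^n$. The same holds for the thresholds in the definitions of $\tau_x$ and $\sigma$ under $(g\mu)^n$. By \eqref{eq:K} and \eqref{eq:extra}, the relative entropy of $(\pi_x\mu)^n$ with respect to each of these two measures is at most $t$. So, by \eqref{eq:event}, each of the three crossings has probability at most $1/6$ under $(\pi_x\mu)^n$. This proves \eqref{eq:survive}.

\emph{Step 3: change of the law of $Y$.} Put
\[
D:=\prod_{j\leq\tau}g(Y_j)\leq e^{13t},\qquad L_x:=\prod_{j\leq\sigma_x}\kappa(x,Y_j),\qquad\rho(x):=\rho_\sigma(x)=f(x)L_x.
\]
Both $D$ and $DL_x$ are densities on $S^n$. Under $\QQ_x:=DL_x\mu^n$, the density of $Y_j$ given the past is $\pi_x$ on $\{j\leq\sigma_x\}$, $g$ on $\{\sigma_x<j\leq\tau\}$, and $1$ on $\{j>\tau\}$. Let $u_Y:=\sum_{j\leq n}h(\cdot,Y_j)$. For almost every $x$, it follows that
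\begin{align}
\E\big[DL_x\big(u_Y(x)-\tau\overline h(x)\big)\big]&=\delta(x)\,\E_{\QQ_x}\sigma_x,\label{eq:wald1}\\
\E[DL_x\ln L_x]&=H(\pi_x\mid g)\,\E_{\QQ_x}\sigma_x.\label{eq:wald2}
\end{align}
The law of $\sigma_x$ is the same under $\QQ_x$ and under $(\pi_x\mu)^n$, and $\sigma_x=0$ when $\delta(x)\leq0$. Integrating \eqref{eq:wald1} against $f$ and using \eqref{eq:survive}, we get
\begin{equation}\label{eq:gain}
\frac{n^2}2\int f\delta_+\dd\mu\leq\E\Big[D\,n\int\big(u_Y-\tau\overline h\big)\rho\dd\mu\Big].
\end{equation}
Let $\overline\rho:=\int\rho\dd\mu$. We have $\E D=\E[D\overline\rho]=1$, and \eqref{eq:wald2} gives
\begin{equation}\label{eq:cost}
\E\Big[D\int\ell(\rho)\dd\mu\Big]=H(f)+\int f(x)\E[DL_x\ln L_x]\dd\mu(x)\leq H(f)+nI(\pi)\leq\frac{2t}n.
\end{equation}

\emph{Step 4: reweighting.} Define
\[
\Lambda:=2+\overline\rho+\frac n{14t}\int\ell(\rho)\dd\mu,\qquad\widetilde\rho:=1+\frac{\rho-\overline\rho}\Lambda.
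\]
The density $\widetilde\rho$ is a mixture of $\rho/\overline\rho$, with weight $\overline\rho/\Lambda$, and of $1$. Thus
\[
H(\widetilde\rho)\leq\frac{\overline\rho}{\Lambda}H(\rho/\overline\rho)=\frac1\Lambda\Big(\int\ell(\rho)\dd\mu-\ell(\overline\rho)\Big)\leq\frac{14t}n.
\]
Also $\widetilde\rho\leq1+e^{14t}/2\leq e^{14t}$. Hence $\widetilde\rho\in\Tca_n(14t)$ for every value of $Y$.

By \eqref{eq:cost}, $\E[D\Lambda]\leq4$. We also need a pointwise bound on $\Lambda$. By \eqref{eq:ell}, each $v\in\Tca_n(t)$ satisfies $\sqrt n\norm{v-1}_2\leq e^t$. This applies to $f$ and to every $\pi^y$. The definition of $\sigma$ and \eqref{eq:incr} then give
\[
\sqrt n\norm{\rho-1}_2\leq e^{19t}+2e^{13t}+e^t\leq e^{20t}.
\]
Using \eqref{eq:ell} again, we obtain $\Lambda\leq2+e^{14t}+e^{40t}/14\leq e^{40t}$.

\emph{Step 5: change of the law of $X$.} The functions $u_Y$ and $\overline h$ are centered, so $\rho$ can be replaced by $\Lambda\widetilde\rho$ in \eqref{eq:gain}. Note that $\Sigma_n(u_Y)=V_n$ and $\tau\leq n$. We apply Lemma~\ref{lem:one} with $s=14t$ for fixed $Y$, using \eqref{eq:one} for $u_Y$ and \eqref{eq:product} for $\int\overline h\widetilde\rho\dd\mu=\scal{h,\widetilde\rho\otimes g}$. This yields
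\[
\frac{n^2}2\int f\delta_+\dd\mu\leq2\,\E\big[D\Lambda F_{\widetilde\rho}(X)\abs{V_n}\big]+4\,\E[D\Lambda]\norm{V_n}_{(140t)}.
\]
The random variable $D\Lambda F_{\widetilde\rho}(X)$ is bounded by $e^{(13+40+70)t}$ and has mean at most $4$. The right hand side is therefore at most $24\norm{V_n}_{(140t)}$. Together with \eqref{eq:split} and \eqref{eq:product}, this gives $n^2\scal{h,\pi}\leq52\norm{V_n}_{(140t)}$.
\end{proof}

\subsubsection{End of the proof}

The first inequality in \eqref{eq:main1} is Proposition~\ref{prop:upper} with $a_{ij}=\mathbf 1\{i<j\leq N\}$. For the second, let $n=\lfloor N/2\rfloor$. Since $\Kca_N(t)\subset\Kca_n(t)$ and $N\leq3n$, we have $B_N(t)\leq9B_n(t)$. The random variable
\begin{equation}\label{eq:block}
\E[U_N\mid X_1,\dots,X_{2n}]-\E[U_N\mid X_1,\dots,X_n]-\E[U_N\mid X_{n+1},\dots,X_{2n}]
\end{equation}
has the law of $V_n$. Hence $\norm{V_n}_{(s)}\leq3\norm{U_N}_{(s)}$ for all $s$, and Proposition~\ref{prop:lower} completes the proof of \eqref{eq:main1}. Call its constant $C_0$, and take $C=2C_0$.

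The sequence $(U_k)$ is a martingale. If $1\leq t<R_N(z/C)$, then $\norm{U_N}_{(t)}\leq z$, and by \eqref{eq:doob} the probability in \eqref{eq:main2} is at most $e^{-t}$. This proves \eqref{eq:main2}, which is trivial when $R_N(z/C)=1$.

If $t>R_N(Cz)$, then \eqref{eq:main1}, \eqref{eq:ES} and the Cauchy--Schwarz inequality give
\[
2z\leq\norm{U_N}_{(140t)}\leq z+e^{140t}\norm{U_N}_2\,\PP\ens{\abs{U_N}>z}^{1/2}.
\]
For $z>\norm{U_N}_2$, the last probability is thus at least $e^{-280t}$. This proves \eqref{eq:main3}. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

Write the Hoeffding decomposition
\[
h(x,y)=h_1(x)+h_2(y)+h_{12}(x,y),
\]
where $h_1$, $h_2$ are centered and $h_{12}$ is degenerate. Let $\beta_k:=N^2\sup_{f\in\Tca_N(t)}\abs{\int h_kf\dd\mu}$ for $k=1,2$. Testing $h$ against $f\otimes1$ and $1\otimes f$ shows that
\begin{equation}\label{eq:parts}
\beta_k\leq B_N(h,t),\qquad\abs{B_N(h,t)-B_N(h_{12},t)}\leq\beta_1+\beta_2.
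\end{equation}

If $F$ is a $t$-flat density on $S^N$, the average of its one-dimensional marginals lies in $\Tca_N(t)$. By \eqref{eq:flat}, it follows that $N\norm{\Sigma_N(h_k)}_{(t)}\leq8\beta_k$. By Proposition~\ref{prop:upper} and \eqref{eq:parts}, the submartingale
\[
Z_m:=\abs{U_m(h_{12})}+N\abs{\Sigma_m(h_1)}+N\abs{\Sigma_m(h_2)}
\]
then satisfies $\norm{Z_m}_{(t)}\leq\norm{Z_N}_{(t)}\leq CB_N(h,t)$ for $m\leq N$. Summation by parts gives
\[
U_m(h)=U_m(h_{12})+(m-1)\Sigma_m(h_2)+\sum_{k<m}\Sigma_k(h_1-h_2),
\]
so $\abs{U_m(h)}\leq Z_m+N^{-1}\sum_{k<m}Z_k$. This proves the first inequality in \eqref{eq:main1}, and \eqref{eq:main2} follows from \eqref{eq:doob}.

For the converse, let $n=\lfloor N/2\rfloor$. The linear terms cancel in \eqref{eq:block}, which now has the law of $V_n(h_{12})$. Therefore
\begin{equation}\label{eq:h12}
B_N(h_{12},s)\leq C\norm{U_N(h)}_{(140s)},\qquad s\geq1.
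\end{equation}
By Proposition~\ref{prop:upper} and \eqref{eq:h12} with $s=5t$, the linear part
\[
\Delta:=U_N(h)-U_N(h_{12})=\sum_{i=1}^N\big((N-i)h_1(X_i)+(i-1)h_2(X_i)\big)
\]
satisfies $\norm\Delta_{(5t)}\leq C\norm{U_N(h)}_{(700t)}$.

Condition $\Delta$ on the first $n$ observations and average over their permutations. The result is $\Sigma_n(\alpha h_1+\alpha'h_2)$, where $\alpha=N-(n+1)/2$ and $\alpha'=(n-1)/2$. Doing the same with the last $n$ observations gives a copy of $\Sigma_n(\alpha'h_1+\alpha h_2)$. Both operations are contractions for $\norm\cdot_{(5t)}$. Solving for $h_1$ and $h_2$, we get
\[
\norm{\Sigma_n(h_k)}_{(5t)}\leq\frac{\norm\Delta_{(5t)}}{\alpha-\alpha'}\leq\frac2N\norm\Delta_{(5t)},\qquad k=1,2.
\]
By \eqref{eq:one}, $\beta_k\leq12\norm\Delta_{(5t)}$. With \eqref{eq:parts} and \eqref{eq:h12}, this gives $B_N(h,t)\leq C\norm{U_N(h)}_{(700t)}$. The lower bound on the tail follows as in Theorem~\ref{thm:main}. \qed

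\subsection{Proof of Theorem~\ref{thm:moments} and Corollary~\ref{cor:contraction}}

We need the following form of the Hoffmann-J{\o}rgensen inequality; see also \cite{HMS}.

\begin{Lemma}\label{lem:HJ}
Let $p\geq2$ and let $\xi_1,\dots,\xi_N$ be independent, Bochner integrable, centered random variables in a Banach space with norm $\abs\cdot$. Then $Z=\abs{\sum_i\xi_i}$ satisfies
\[
\norm Z_p\leq C\norm Z_{(p/2)}+C\Big(\sum_i\E\abs{\xi_i}^p\Big)^{1/p}.
\]
\end{Lemma}

\begin{proof}
Let $Z^*=\max_k|\sum_{i\leq k}\xi_i|$ and $\xi^*=\max_i\abs{\xi_i}$. Propositions~6.7 and~6.8 in \cite{LT} state that
\[
\PP\{Z^*>3u+v\}\leq\PP\{Z^*>u\}^2+\PP\{\xi^*>v\},
\]
and that $\E(Z^*)^p\leq2\cdot4^p\,\E(\xi^*)^p+2(4u_0)^p$ whenever $\PP\{Z^*>u_0\}\leq(2\cdot4^p)^{-1}$. Take $u=\norm Z_{(p/2)}$ and $v=e^3\norm{\xi^*}_p$. By \eqref{eq:doob} and two applications of the first inequality,
\[
\PP\{Z^*>9u+4v\}\leq(e^{-p}+e^{-3p})^2+e^{-3p}\leq(2\cdot4^p)^{-1}.
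\]
It remains to use the second inequality with $u_0=9u+4v$.
\end{proof}

Denote by $\Theta$ the sum of the last two terms in \eqref{eq:moments}. Let $a_{ij}\in[0,1]$ for $i,j\leq N$, with $a_{ii}=0$, and put
\[
W:=\sum_{i,j}a_{ij}h(X_i,Y_j),\qquad\xi_i:=\sum_ja_{ij}h(X_i,Y_j),\qquad\eta_j:=\sum_ia_{ij}h(X_i,Y_j).
\]
The decoupling inequality \cite[Theorem~3.1.1]{dlPG} states that $\lVert\sum_{i\neq j}a_{ij}h(X_i,X_j)\rVert_p\leq C\norm W_p$. By convexity in the weights and Jensen's inequality,
\[
\Big(\sum_i\E\abs{\xi_i}^p\Big)^{1/p}+\Big(\sum_j\E\abs{\eta_j}^p\Big)^{1/p}\leq\Theta.
\]

Let $Z$ be the norm $\norm W_{(p/2)}$ computed conditionally on $Y$. Lemma~\ref{lem:HJ}, applied to the $\xi_i$ given $Y$, yields $\norm W_p\leq C(\norm Z_p+\Theta)$.

Next, regard the $\eta_j$ as independent random elements of $\mathbb L^1(\mu^N)$, equipped with the norm $\norm\cdot_{(p/2)}$. The norm of their sum is $Z$. Lemma~\ref{lem:HJ} and \eqref{eq:holder} give $\norm Z_p\leq C(\norm Z_{(p/2)}+\Theta)$.

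For each $\lambda\geq0$ we have $Z\leq\lambda+e^{p/2}\,\E[(\abs W-\lambda)_+\mid Y]$, so \eqref{eq:ES} shows that $\norm Z_{(p/2)}\leq\norm W_{(p)}$. Finally, $W$ is a weighted $U$-statistic of $2N$ observations, and Proposition~\ref{prop:upper} gives $\norm W_{(p)}\leq CB_N(p)$. We have proved that
\begin{equation}\label{eq:weighted}
\Big\lVert\sum_{i\neq j}a_{ij}h(X_i,X_j)\Big\rVert_p\leq C\big(B_N(p)+\Theta\big).
\end{equation}
In particular, this bounds $\norm{U_N}_p$, and Doob's inequality handles the maximum.

Conversely, $B_N(p)\leq C\norm{U_N}_p$ by \eqref{eq:main1} and \eqref{eq:holder}. If $\zeta_i$ are independent centered real random variables and $\varepsilon_i$ are independent random signs, then, as $p\geq2$,
\[
\sum_i\E\abs{\zeta_i}^p\leq\E\Big(\sum_i\zeta_i^2\Big)^{p/2}\leq\E\Big|\sum_i\varepsilon_i\zeta_i\Big|^p\leq2^p\,\E\Big|\sum_i\zeta_i\Big|^p.
\]
Apply this, conditionally on $Y$, to $\zeta_i=\sum_{j\leq n}h(X_i,Y_j)$ for $i\leq n=\lfloor N/2\rfloor$. In view of \eqref{eq:block},
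\[
n^{1/p}\Big\lVert\sum_{j=1}^nh(X_0,X_j)\Big\rVert_p\leq2\norm{V_n}_p\leq6\norm{U_N}_p.
\]
The same holds with the two variables exchanged. Since $N\leq3n$, it follows that $\Theta\leq C\norm{U_N}_p$. This proves Theorem~\ref{thm:moments}. Corollary~\ref{cor:contraction} follows by applying \eqref{eq:weighted} to the normalized positive and negative parts of the weights. \qed

\subsection{Proof of the results on bounded kernels}

Let $\pi\in\Kca_N(t)$ have marginals $f$ and $g$. By \eqref{eq:ell} and the Cauchy--Schwarz inequality,
\[
\scal{h,\pi-f\otimes g}^2\leq2I(\pi)\scal{h^2,\pi+f\otimes g}.
\]
Inequality \eqref{eq:DV}, together with $e^v\leq1+2v$ on $[0,1]$, gives $\scal{h^2,\pi}\leq2\scal{h^2,f\otimes g}+\norm h_\infty^2I(\pi)$. Consequently,
\begin{equation}\label{eq:variance}
B_N(t)\leq P_N(t)+\sqrt{2t}\,\Big(3N^2\sup_{f,g\in\Tca_N(t)}\scal{h^2,f\otimes g}+t\norm h_\infty^2\Big)^{1/2}.
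\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
For $f\in\Tca_N(t)$, write $f-1=f_0+f_1$ with $f_0=\min(f,2)-1$ and $f_1=(f-2)_+$. We have $f_0^2\leq4\ell(f)$ by \eqref{eq:ell}, and $f_1\leq2\ell(f)$ because $\ell'\geq\ln2$ on $[2,\infty)$. Hence $\norm{f_0}_2^2\leq4t/N$ and $\norm{f_1}_1\leq2t/N$. Decompose $g$ in the same way.

Expanding $\scal{h,f\otimes g}=\scal{h,(f_0+f_1)\otimes(g_0+g_1)}$ gives the bound on $P_N(t)$. Since $f\leq2+f_1$ and $g\leq2+g_1$,
\[
N^2\scal{h^2,f\otimes g}\leq4N^2\norm h_2^2+8Nt\,b^2+4t^2\norm h_\infty^2.
\]
Now \eqref{eq:bounded} follows from \eqref{eq:variance}, \eqref{eq:main1} and \eqref{eq:doob}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $S$ consist of a set $A$ of $m$ points, each of mass $1/(Nm)$, and of one further point. Here $m$ is a power of two. On $A\times A$, let $h$ be the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a symmetric Hadamard matrix of order $m/2$. Let $h=0$ elsewhere. This kernel is degenerate, $N\norm h_2=1$ and $\norm h_{\mathrm{op}}\leq2/(N\sqrt m)$. As $P_N(p)\leq N^2e^{2p}\norm h_{\mathrm{op}}$, we have $P_N(p)\leq1$ for large $m$.

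Put $k=p/\ln p$, so that $\max(e,\sqrt p)\leq k\leq p/\ln2$. For $f\in\Tca_N(p)$, inequality \eqref{eq:DV} with $v=\mathbf 1_A\ln p$ gives $\int_Af\dd\mu\leq2k/N$. Thus $B_N(p)\leq Ck\sqrt p$ by \eqref{eq:variance}. Each of the last two terms in \eqref{eq:moments} is at most the $\mathbb L^p$ norm of a binomial variable of mean one, hence at most $Cp\leq Ck\sqrt p$.

For the lower bound, let
\[
f:=1-\frac k{5N}+\frac k5\mathbf 1_A,\qquad\eta:=\frac{\sqrt p}{5k}\leq\frac15,\qquad\pi:=(f\otimes f)(1+\eta h).
\]
Since $f$ is constant on $A$, both marginals of $\pi$ equal $f$, and $\scal{h,f\otimes f}=0$. The number $w=\int_Af\dd\mu$ satisfies $k/5\leq Nw\leq k$. Each conditional density of $\pi$ is at most $1$ outside $A$, is at most $\frac65(1+k/5)\leq p$ on $A$, and gives mass $w$ to $A$. Its entropy is therefore at most $w\ln p\leq p/N$. By \eqref{eq:ell}, $I(\pi)\leq\eta^2w^2\leq p/N^2$. Hence $\pi\in\Kca_N(p)$, and
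\[
B_N(p)\geq N^2\eta w^2\geq k\sqrt p/125.
\]
Theorem~\ref{thm:moments} now gives $\norm{U_N}_p\asymp k\sqrt p=p^{3/2}/\ln p$.
\end{proof}

\end{document}
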